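\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\U}{\mathcal U}
\newcommand{\E}{\mathbb E}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\REL}{\mathrm{REL}}

\title{Frugality from Reliability: A Sharp $1/e$ Dropout Threshold for Truthful Crowd Sensing under Monotone Service Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A crowd sensing platform must buy a required service from users with private costs. We ask how much redundancy suffices to pay for truthfulness. Let each member of a team drop out independently with probability $q$. Call the team reliable if, for each member, the failure probabilities of the services involving that member sum to at most $\delta$. For every $q>1/e$ there is a constant $\delta>0$ such that, under arbitrary monotone service constraints, a truthful offline mechanism always completes every service and pays in expectation at most the true cost of the cheapest reliable team. For $q<1/e$ no $\delta>0$ works. The constants do not depend on the number of users or services. We also find the threshold for every other overpayment factor. The mechanism is not polynomial-time in general.

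As a consequence we determine, up to a factor $1+o(1)$, the optimal offline frugality ratio for many monotone submodular services with bounded individual contributions. For $m$ such services and random arrival order, a polynomial-time posted-price mechanism delivers $R$ units of each, with probability $1-\zeta$, for the cost of $O(R+\log(m/\zeta))$ units of each. This order is optimal online.
\end{abstract}

\section{Introduction}

Maps of noise, traffic and air quality can be assembled from readings taken by phone users. The users incur costs that only they know, so the platform recruits them through an auction. Often the service is fixed in advance: every district needs enough readings, and the platform wants to spend as little as possible. Truthfulness makes this expensive, because each winner must be paid the highest bid with which she would still have won.

Sun \cite{sun} studied this problem for one monotone submodular service, offline and online. As in \cite{singermittal,zhao}, a mechanism is said to have frugality ratio $\gamma$ if it obtains $R$ units of service for at most the minimum cost of $\gamma R$ units. The ratios stated in \cite{sun} are $8$ for i.i.d.\ users and $24$ for random arrival order. They assume that single users are small, and the service is not delivered with certainty.

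This definition asks how much redundancy pays for truthfulness. The question makes sense well beyond one submodular quota. A platform may need readings in thousands of districts, a connected relay route, or a matching of users to tasks. We give an offline answer that covers all monotone requirements. The right measure of redundancy is tolerance to random dropouts, and the critical dropout rate for overpayment factor $\beta>0$ is
\begin{equation}\label{eq:qstar}
q^*(\beta)=1-\beta\,(1-e^{-1/\beta}),\qquad\text{so that}\quad q^*(1)=1/e .
\end{equation}
Our contributions are as follows.
\begin{itemize}
\item For every $q>q^*(\beta)$ and all monotone service constraints, we give a truthful offline mechanism that is always feasible. Its expected payment is at most $\beta$ times the cost of the cheapest team that is sufficiently reliable at dropout rate $q$ (Theorem~\ref{thm:main}). The reliability level is a constant, and it is required only around each user. No large-market assumption is made.
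\item The threshold $q^*(\beta)$ cannot be lowered. Moreover, in every instance, a team whose cost can be matched within a factor $\beta$ tolerates some, possibly correlated, dropouts at rate $q^*(\beta)$ (Theorem~\ref{thm:converse}).
\item Suppose the services are submodular and each user adds at most one unit to each of at most $d$ of them. We determine the optimal offline frugality ratio up to $1+o(1)$ as $R+\ln d\to\infty$, however $R$ and $d$ are related (Theorem~\ref{thm:law}).
\item Online, with $m$ such services, random order and failure probability $\zeta\le1/10$, the benchmark must supply $\Theta(R+\ln(m/\zeta))$ units of each service (Theorems~\ref{thm:online} and~\ref{thm:onlinelb}). Thus the number of services matters online, even for $d=1$, although it does not matter offline.
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} gives the model. Sections~\ref{sec:offline} and~\ref{sec:online} present the two mechanisms. Section~\ref{sec:limits} proves that their guarantees are tight, and Section~\ref{sec:conclusion} concludes.

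\section{Background and Related Work}\label{sec:related}

One line of work fixes the budget and maximizes value \cite{singer}. For additive values in large markets, Anari, Goel and Nikzad \cite{agn} proved that $1-1/e$ is the optimal ratio. They obtained $1/2$ for submodular values in exponential time; see also \cite{jalaly}. Online versions appear in \cite{bks,cft}. These mechanisms do not promise a prescribed level of service.

A second line fixes the service. The benchmark with an enlarged requirement is used for additive tasks in \cite{singermittal,zhao} and for one submodular function in \cite{sun}. The literature on set-system auctions instead compares payments with a second-best solution or a first-price equilibrium. There the overpayment can grow linearly with the number of sellers \cite{archer,ess,kkt}. For vertex covers in graphs of maximum degree $\Delta$ it is $\Theta(\Delta)$ in the worst case \cite{egg}, and spectral mechanisms refine this bound \cite{cegp,ksm}. Those benchmarks differ from ours. We know of no earlier payment bound in terms of reliability that holds for all monotone constraints and is independent of the size of the team. In spirit the result resembles that of Bulow and Klemperer \cite{bk}, in which extra participants replace knowledge of the market.

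We use several known ideas. Pruning to a cheapest redundant team comes from \cite{kkt,cegp,ksm}, and the descending clock from deferred-acceptance auctions \cite{ms}. For $\beta=1$, our random price and our hard cost distribution correspond to those of \cite{bs,agn}. Tracking conditional probabilities goes back to \cite{es}, and paying for changes in a log-probability recalls market scoring rules \cite{hanson}. Our local condition resembles that of the Lov\'asz local lemma \cite{el}, which we do not use. The new step is to fund a logarithmic barrier for each service from the clock, at the moment that service first loses a user.

\section{System Model and Problem Formulation}\label{sec:model}

\subsection{System Model}

There is a set $\U$ of $n$ users. User $i$ has a private cost $c_i\ge0$ and submits a bid $b_i\ge0$. We write $c(S)=\sum_{i\in S}c_i$, and similarly $b(S)$. A user can misreport only her cost.

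There are $m$ services. Service $j$ has a \emph{scope} $N_j\subseteq\U$, and whether a set $S$ \emph{completes} it depends only on $S\cap N_j$. We assume only monotonicity: if $S$ completes $j$, so does every superset of $S$. A set is \emph{feasible} if it completes all services. With $m=1$ and $N_1=\U$ this is an arbitrary upward-closed set system.

In the \emph{submodular case}, $S$ completes $j$ if $V_j(S)\ge R$. Here $R\ge1$, and $V_j$ is monotone and submodular with $V_j(\emptyset)=0$ and $V_j(\{i\})\le1$. The scope is $N_j=\{i:V_j(\{i\})>0\}$, and each user lies in at most $d$ scopes. A \emph{counting service} has $V_j(S)=|S\cap N_j|$.

Offline, the platform knows the services and receives all bids at once. Online, we consider the submodular case with users arriving in uniformly random order. The platform knows $n$, $m$ and $R$, can evaluate each $V_j$ on users who have arrived, and decides on each user irrevocably when she arrives.

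\subsection{Problem Formulation}

A mechanism selects winners and pays them. Our mechanisms are \emph{universally truthful} and \emph{individually rational}: for every outcome of the coins, bidding $c_i$ is dominant and gives nonnegative utility. Our offline lower bounds need these properties only in expectation. A mechanism is \emph{service feasible} if its winners always form a feasible set.

For $O\subseteq\U$ and $0<q<1$, let $O_q$ be the set that remains when each member of $O$ drops out independently with probability $q$.

\begin{definition}[Reliable team]
Let $f_j(O)$ be the probability that $O_q$ does not complete $j$. A feasible set $O$ is \emph{$(q,\delta)$-reliable} if
\[
\sum_{j:\,i\in N_j}f_j(O)\le\delta\qquad\text{for every }i\in O .
\]
Let $\REL(q,\delta)$ be the least cost $c(O)$ of such a team. Statements about $\REL(q,\delta)$ assume that one exists.
\end{definition}

The condition is local. When there are many services, $O_q$ may almost surely fail one of them even though $O$ is reliable.

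\begin{definition}[Frugality ratio]
In the submodular case, let $\OPT(K)$ be the least cost of a set $O$ with $V_j(O)\ge K$ for all $j$. Call $(K,\beta)$ \emph{achievable} if every instance that has such a set admits a truthful, individually rational, service feasible mechanism with expected payment at most $\beta\,\OPT(K)$ for all costs. Let $K_{\rm opt}(R,d,\beta)$ be the infimum of such $K$. The optimal \emph{frugality ratio} is $K_{\rm opt}(R,d,1)/R$.
\end{definition}

We use one standard property of submodular functions. Order a set $O$, and let $a_{ij}\in[0,1]$ be the marginal value of $i$ for $V_j$ given her predecessors. Then
\begin{equation}\label{eq:clause}
\sum_{i\in O}a_{ij}=V_j(O),\qquad V_j(S)\ge\sum_{i\in S}a_{ij}\quad\text{for all }S\subseteq O .
\end{equation}
Also, the inequalities $\frac{2-z}{2+z}\le e^{-z}\le\frac1{1+z}$ at $z=1/\beta$ give
\begin{equation}\label{eq:qbounds}
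\frac1{1+2\beta}\le q^*(\beta)\le\frac1{1+\beta}.
\end{equation}

\section{Offline Mechanism under the Service Constraint}\label{sec:offline}

\subsection{Mechanism Design}

The mechanism faces two difficulties. It must never lose a service, although reliability is only a probabilistic promise. It also does not know the scale of the costs, which may differ widely between services.

Fix $0\le\delta<q<1$ and $0<\eta<\ln\frac1{1-q}$, and put
\begin{equation}\label{eq:rho}
\rho=\frac1\eta\ln\frac{q}{1-(1-q)e^{\eta}},\qquad
\sigma=\frac1\eta\ln\frac{q}{q-\delta}.
\end{equation}
The remaining parameters $\beta>0$ and $0<\kappa\le1$ must satisfy
\begin{equation}\label{eq:cond}
\rho\kappa+\sigma\le\beta,\qquad \frac{\kappa}{\kappa+\beta}\ge q^*(\beta).
\end{equation}

The mechanism first keeps only a cheapest reliable team. It then decides on one member per step, who is either \emph{hired} or \emph{lost}. Let $S$ be the hired users and $A$ the active, that is, undecided users. Define
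\[
W_j=\Pr[\,S\cup A_q\text{ completes }j\,].
\]
For $i\in A$, let $W_j^{+i}$ and $W_j^{-i}$ be the values of $W_j$ after $i$ is hired and after she is lost. Then
\begin{equation}\label{eq:mart}
W_j=(1-q)W_j^{+i}+qW_j^{-i},\qquad W_j^{-i}\le W_j\le W_j^{+i}.
\end{equation}

A clock $\theta$ bounds all active bids from above. Service $j$ has a \emph{stake} $M_j$. The stake is zero until the first loss in $N_j$, and is then fixed in proportion to the clock. The potential, and the amount by which hiring $i$ lowers it, are
\[
Y=\sum_jM_j\ln\frac1{W_j},\qquad g_i=\sum_jM_j\ln\frac{W_j^{+i}}{W_j}.
\]
Algorithm~\ref{alg:off} gives the details. All ties are broken in a fixed order.

\begin{algorithm}[htb]
\caption{Reliability Clock}\label{alg:off}
\begin{algorithmic}[1]
\STATE Draw independent $\xi_i$, uniform on $[0,1]$, for all users.
\STATE $O\leftarrow$ a $(q,\delta)$-reliable team minimizing $b(O)$.
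\STATE $S\leftarrow\emptyset$; $A\leftarrow O$; $\theta\leftarrow\infty$; $M_j\leftarrow0$ for all $j$.
\WHILE{$A\ne\emptyset$}
\STATE Let $h\in A$ maximize $b_h$, and let $i\in A$ maximize $g_i$.
\IF{$\kappa b_h>g_i$}
\STATE $\theta\leftarrow b_h$; user $h$ is lost. \COMMENT{dismissal}
\ELSE
\STATE $\theta\leftarrow\min\{\theta,g_i/\kappa\}$.
\IF{$g_i\ge\theta$}
\STATE $p_i\leftarrow\theta$. \COMMENT{sure offer}
\ELSE
\STATE $p_i\leftarrow(1+\beta/\kappa)\,g_i\,(1-e^{-\xi_i/\beta})$. \COMMENT{random offer}
\ENDIF
\STATE If $b_i\le p_i$, add $i$ to $S$; otherwise $i$ is lost.
\ENDIF
\STATE Remove the decided user $k$ from $A$.
\STATE If $k$ was lost, set $M_j\leftarrow\theta/\eta$ for every $j$ with $k\in N_j$ and $M_j=0$.
\ENDWHILE
\STATE Select $S$. Pay each winner her critical value, the supremum of her winning bids.
\end{algorithmic}
\end{algorithm}

\subsection{Mechanism Analysis}

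By induction on the steps, $\theta$ is at least every active bid and never increases. Hence sure offers are accepted, and every positive stake is at least $\theta/\eta$. A user $k$ is lost only by dismissal or after a random offer. In both cases $0\le g_k<\theta$, since $\kappa\le1$.

\begin{lemma}\label{lem:loss}
All $W_j$ stay positive, so the mechanism is service feasible. The loss of a user $k$ raises $Y$ by at most $\rho g_k+\sigma\theta$.
\end{lemma}

\begin{proof}
Initially $W_j>0$ because $O$ is feasible, and hiring never lowers $W_j$. Consider the loss of $k$. Only services with $k\in N_j$ are affected.

First take such a service with $M_j>0$, and let $x_j=\ln(W_j^{+k}/W_j)\ge0$. Since $(\theta/\eta)x_j\le M_jx_j\le g_k<\theta$, we have $x_j<\eta$. By \eqref{eq:mart},
\[
\frac{W_j^{-k}}{W_j}=\frac{1-(1-q)e^{x_j}}q>0 .
\]
The function $\phi(x)=-\ln\frac{1-(1-q)e^x}{q}$ is convex on $[0,\eta]$, with $\phi(0)=0$ and $\phi(\eta)=\rho\eta$. Thus $\phi(x_j)\le\rho x_j$. Together these services raise $Y$ by $\sum_jM_j\phi(x_j)\le\rho g_k$.

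Now take such a service with $M_j=0$. All other users in $N_j\cap O$ are hired or active. By monotonicity,
\[
1-W_j^{-k}\le\Pr[\,O_q\text{ fails }j\mid k\notin O_q\,]\le f_j(O)/q .
\]
By reliability, the product of $W_j^{-k}$ over these services is at least $1-\delta/q>0$. Each of them receives the stake $\theta/\eta$, so together they raise $Y$ by at most $\sigma\theta$.

At the end $A=\emptyset$, so every $W_j$ is $0$ or $1$. Being positive, it is $1$.
\end{proof}

\begin{lemma}\label{lem:truth}
The mechanism is universally truthful and individually rational. Each winner $k$ is paid at most $p_k$.
\end{lemma}

\begin{proof}
Fix the $\xi_i$ and the other bids, and let a winner $k$ lower her bid. We claim that the run does not change. The total bid of $O$ falls by at least as much as that of any team, so $O$ is chosen again. In a dismissal step the dismissed user is not $k$, and she remains the chosen highest bidder. In an offer step the test $\kappa b_h>g_i$ still fails. The recipient, the clock and the price then depend only on the earlier steps and the coins. Finally, $k$ still accepts her own offer.

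So the allocation is monotone, and critical values make it truthful and individually rational \cite{myerson}. Any two winning bids of $k$ produce the same run, and hence the same price $p_k$. Every winning bid is therefore at most $p_k$, and so is the critical value.
\end{proof}

\begin{lemma}\label{lem:pay}
Under truthful bidding the expected payment is at most $\beta\,c(O)$. If $\kappa=1$, the mechanism is deterministic.
\end{lemma}

\begin{proof}
Let $P$ be the sum of the prices accepted so far. Condition on the past, which determines the user $k$ decided in the next step. We show that this step raises $Y+P$ by at most $\beta c_k$ in expectation.

\emph{Dismissal.} Here $g_k<\kappa\theta$ and $\theta=c_k$. By Lemma~\ref{lem:loss} and \eqref{eq:cond}, the rise is at most $(\rho\kappa+\sigma)c_k\le\beta c_k$.

\emph{Sure offer.} The change is $\theta-g_k\le0$.

\emph{Random offer.} Here $\theta\le g_k/\kappa$. Put $v=(1+\beta/\kappa)g_k$. A loss raises $Y$ by at most
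\[
(\rho+\sigma/\kappa)g_k\le(\beta/\kappa)g_k=v-g_k .
\]
A hire changes $Y+P$ by $p_k-g_k$. In both cases the change is at most
\[
v-g_k-(v-p_k)\mathbf 1\{p_k\ge c_k\}.
\]
The price $p(\xi)=v(1-e^{-\xi/\beta})$ satisfies $v-p=\beta p'$ and $p(0)=0$. Therefore
\[
\E\big[(v-p_k)\mathbf 1\{p_k\ge c_k\}\big]=\beta\,(p(1)-c_k)^+\ge(1-q^*(\beta))v-\beta c_k .
\]
The expected change is at most $q^*(\beta)v-g_k+\beta c_k$. This is at most $\beta c_k$ by \eqref{eq:cond}, because $g_k=\frac{\kappa}{\kappa+\beta}v$.

Each member of $O$ is decided exactly once. Since $Y+P$ starts at $0$ and $Y\ge0$, we get $\E P\le\beta c(O)$. By Lemma~\ref{lem:truth} the payment is at most $P$. If $\kappa=1$, then $\theta\le g_i$ in every offer step, so no random offer is made.
\end{proof}

These lemmas give the main theorem.

\begin{theorem}\label{thm:main}
For arbitrary monotone services, the following payments are attained by universally truthful, individually rational, service feasible offline mechanisms.
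\begin{enumerate}
\item[(a)] For all $\beta>0$ and $q\in(q^*(\beta),1)$ there is $\delta>0$, depending only on $\beta$ and $q$, such that the expected payment is at most $\beta\,\REL(q,\delta)$.
\item[(b)] If $q>1/(1+\beta)$, the mechanism in (a) can be taken deterministic.
\item[(c)] For all $0\le\delta<q<1$, a deterministic mechanism pays at most $\big(\frac2q\ln\frac{2q}{q-\delta}\big)\REL(q,\delta)$. For $\delta\le q/2$ the factor is at most $3/q$.
\end{enumerate}
\end{theorem}

\begin{proof}
Under truthful bidding $c(O)=\REL(q,\delta)$, so it suffices to satisfy \eqref{eq:cond}.

For (a), choose $\kappa$ with $\kappa/(\kappa+\beta)=q^*(\beta)$. For (b), choose $\kappa=1$. By \eqref{eq:qbounds}, both choices have $\kappa\le1$ and satisfy the second condition. In both cases $q>\kappa/(\kappa+\beta)$, that is, $\kappa(1-q)/q<\beta$. Since $\rho\to(1-q)/q$ as $\eta\to0$, we can fix $\eta$ with $\rho\kappa<\beta$. Then $\sigma\to0$ as $\delta\to0$, so the first condition holds for some $\delta>0$.

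For (c), take $\kappa=1$ and $\eta=\ln\frac{1-q/2}{1-q}\ge q/2$. Then $\rho=(\ln2)/\eta$, and $\beta=\rho+\sigma$ gives the bound.
\end{proof}

The mechanism solves one exact optimization problem to find $O$, and it evaluates the probabilities $W_j$. Both tasks are computationally hard in general. For counting services the $W_j$ are binomial tail probabilities.

\section{Online Mechanism under the Service Constraint}\label{sec:online}

\subsection{Mechanism Design}

We now take the submodular case with random arrival order. As in \cite{sun,zhao}, the mechanism learns a budget from a sample and spends it on later users. Its prices give more weight to the services that lag behind. For a level $X>0$, define
\[
\Phi_X(S)=\sum_{j:\,V_j(S)<X}e^{-V_j(S)},\qquad
r_i^X(S)=1-\frac{\Phi_X(S\cup\{i\})}{\Phi_X(S)} .
\]
The \emph{relative gain} $r_i^X(S)$ is used only when $\Phi_X(S)>0$. Given a failure probability $\zeta\in(0,1)$, put
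\[
\Lambda=R+\ln(m/\zeta)+2,\qquad Q=72\Lambda,\qquad K=1800\Lambda .
\]
We have not optimized these constants. The sampling phase of Algorithm~\ref{alg:on} is a greedy covering algorithm in the style of \cite{wolsey}.

\begin{algorithm}[htb]
\caption{Online Posted Prices}\label{alg:on}
\begin{algorithmic}[1]
\STATE Observe and reject the first $s=\lfloor n/3\rfloor$ users. Halt if some $V_j$ is below $Q$ on this sample.
\STATE $G\leftarrow\emptyset$. While $\Phi_Q(G)>0$, add to $G$ a sampled user with $r_i^Q(G)>0$ minimizing $b_i/r_i^Q(G)$.
\STATE $B\leftarrow b(G)$; $S\leftarrow\emptyset$.
\FOR{each later user $i$, as long as $\Phi_R(S)>0$}
\STATE $p_i\leftarrow B\,r_i^R(S)/\Lambda$. If $b_i\le p_i$, add $i$ to $S$ and pay her $p_i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Mechanism Analysis}

\begin{lemma}\label{lem:gain}
(a) If $V_j(T)\ge X+k$ for all $j$, then $\sum_{i\in T}r_i^X(S)\ge k/2$.
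(b) If users are added to the empty set while $\Phi_X>0$, their relative gains sum to at most $X+\ln m+1$.
\end{lemma}

\begin{proof}
(a) Let $V_j(S)<X$. A user with marginal value $a\in[0,1]$ removes at least a fraction $1-e^{-a}\ge a/2$ of the $j$th term. By submodularity, the marginal values of the users of $T$ sum to at least $k$. Now sum over $j$.

(b) Each gain but the last is at most the decrease of $\ln\Phi_X$. The function $\Phi_X$ starts at $m$ and exceeds $e^{-X}$ while it is positive. The last gain is at most $1$.
\end{proof}

Assume from now on that $V_j(\U)\ge K$ for all $j$. Then $n\ge K$ and $s\ge n/4$. Let $T$ be a fixed set with $V_j(T)\ge X\ge Q$ for all $j$, and let $H$ be a uniformly random set of $s$ users. By \eqref{eq:clause}, $V_j(T\cap H)$ is at least a sum of sampled weights in $[0,1]$ whose mean $\mu$ is at least $X/4$. Such a sum is below $\mu/2$ with probability at most $e^{-\mu/8}$, also when sampling without replacement \cite{hoeffding}. Hence
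\begin{equation}\label{eq:block}
\Pr[\,V_j(T\cap H)<X/8\text{ for some }j\,]\le me^{-X/32}\le\zeta e^{-2}.
\end{equation}

\begin{lemma}\label{lem:budget}
With probability at least $1-\zeta e^{-2}$, the mechanism does not halt in line 1 and pays at most $\OPT(K)$.
\end{lemma}

\begin{proof}
Fix a set attaining $\OPT(K)$ and let $T$ be its part in the sample. By \eqref{eq:block}, with the stated probability $V_j(T)\ge K/8=Q+153\Lambda$ for all $j$. Then Lemma~\ref{lem:gain}(a) shows that every greedy choice has $c_i/r_i^Q(G)\le2\,\OPT(K)/(153\Lambda)$. By Lemma~\ref{lem:gain}(b) the greedy gains sum to at most $73\Lambda$, so $B\le\OPT(K)$. By Lemma~\ref{lem:gain}(b) at level $R$, the payment is at most $B$.
\end{proof}

\begin{lemma}\label{lem:finish}
The probability that the mechanism passes line 1 but leaves a service incomplete is at most $2\zeta e^{-2}$.
\end{lemma}

\begin{proof}
Fix a set $O'$ attaining $\OPT(Q)$. If line 1 is passed, then $c(O')\le B$. For $t\ge s$, let $T_t$ be the users of $O'$ who arrive after step $t$, and let $\Phi_t$ be $\Phi_R(S)$ after step $t$. Let $\mathcal E_t$ be the event that line 1 is passed and $V_j(T_t)\ge Q/8=9\Lambda$ for all $j$. This event is determined by the first $t$ arrivals, and $\mathcal E_{t+1}\subseteq\mathcal E_t$.

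Suppose $\mathcal E_t$ holds and $\Phi_t>0$. By Lemma~\ref{lem:gain}(a), the relative gains in $T_t$ sum to at least $4\Lambda$. A user who would refuse her price has $Br_i^R(S)<\Lambda c_i$. So the gains of such users in $T_t$ sum to at most $\Lambda$; if $B=0$, there are none. The next arrival is uniform among at most $n$ users. Therefore
\[
\E[\Phi_{t+1}\mathbf 1_{\mathcal E_{t+1}}]\le(1-3\Lambda/n)\,\E[\Phi_t\mathbf 1_{\mathcal E_t}].
\]
After $n-2s\ge n/3$ such steps, $\E[\Phi_{n-s}\mathbf 1_{\mathcal E_{n-s}}]\le me^{-\Lambda}$. An incomplete service forces $\Phi_{n-s}>e^{-R}$. By Markov's inequality, this happens together with $\mathcal E_{n-s}$ with probability at most $me^{R-\Lambda}=\zeta e^{-2}$. By \eqref{eq:block} for the last $s$ users, line 1 is passed while $\mathcal E_{n-s}$ fails with probability at most $\zeta e^{-2}$.
\end{proof}

Sampled users never win, and every other user faces a price that does not depend on her bid. Together with the last two lemmas this proves the following.

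\begin{theorem}\label{thm:online}
Algorithm~\ref{alg:on} is universally truthful and individually rational, and it runs in polynomial time with value queries. Let $K=1800(R+\ln(m/\zeta)+2)$ and suppose $V_j(\U)\ge K$ for all $j$. Under random arrival order, with probability at least $1-\zeta$, it completes all $m$ submodular services and pays at most $\OPT(K)$.
\end{theorem}

\section{Performance Limits}\label{sec:limits}

\subsection{The Dropout Threshold}

Theorem~\ref{thm:main} shows that tolerating independent dropouts at a rate above $q^*(\beta)$ is sufficient. We now show that tolerating some dropout pattern at rate $q^*(\beta)$ is necessary in every instance.

\begin{theorem}\label{thm:converse}
Fix any services and a team $O$. Suppose a service feasible mechanism is truthful and individually rational in expectation, and its expected payment is at most $\beta\,c(O)$ for all costs. Then some distribution on feasible subsets of $O$ omits each member of $O$ with probability at least $q^*(\beta)$.
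\end{theorem}

\begin{proof}
Let $z=e^{-1/\beta}$, and let $F(t)=z/(1-t)$ on $[0,1-z]$. This is a distribution function with an atom $z$ at $0$ and mean $1-z-z/\beta$. Fix weights $w_i>0$ on $O$. Give $i\in O$ the cost $w_it_i$, with independent $t_i\sim F$. Give all other users a cost $L$.

Fix $i\in O$ and the other costs. When $t_i=t$, let $x(t)$ be her probability of winning and $w_iu(t)$ her expected utility. Truthfulness and individual rationality give $u(t)\ge\int_t^{1-z}x$ \cite{myerson}. Thus the expectation of $w_i\mathbf 1\{i\in S\}$ minus her payment is
\[
w_i\,\E[(1-t_i)x(t_i)-u(t_i)]\le w_i\Big(zx(0)+\int_0^{1-z}x(t)\big[(1-t)F'(t)-F(t)\big]dt\Big)\le w_iz ,
\]
because the bracket vanishes. Users outside $O$ receive nonnegative expected payments. Summing over $O$ gives
\[
\E\,w(S\cap O)\le z\,w(O)+\beta\,\E\,c(O)=(1-q^*(\beta))\,w(O).
\]
Individual rationality also gives $\Pr[S\not\subseteq O]\le\beta w(O)/L$. Letting $L\to\infty$, we find a feasible $S\subseteq O$ with $w(S)\le(1-q^*(\beta))w(O)$. By continuity such a set exists for all nonnegative weights. The minimax theorem now gives the distribution.
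\end{proof}

\begin{corollary}\label{cor:tight}
If $q<q^*(\beta)$, the conclusion of Theorem~\ref{thm:main}(a) fails for every $\delta>0$, already for one counting service. If $\delta\ge q$, it fails for every $\beta$.
\end{corollary}

\begin{proof}
Choose $a$ with $1-q^*(\beta)<a<1-q$, and require at least $an$ of $n$ users. For large $n$ the team $\U$ is $(q,\delta)$-reliable, so $\REL(q,\delta)\le c(\U)$. Theorem~\ref{thm:converse} would then give a feasible set of at most $(1-q^*(\beta))n$ users, which does not exist.

For the second claim, a single indispensable user forms a $(q,q)$-reliable team. She always wins, so her expected payment cannot depend on her bid. It then cannot cover every cost.
\end{proof}

By \eqref{eq:qbounds}, any overpayment factor valid at rate $q$ with $\delta>0$ is at least $(1-q)/(2q)$. So the factor $3/q$ in Theorem~\ref{thm:main}(c) has the right order as $q\to0$.

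\subsection{The Optimal Frugality Ratio}

Let $D(x\|\alpha)=x\ln\frac x\alpha+(1-x)\ln\frac{1-x}{1-\alpha}$. Put $\alpha=1-q^*(\beta)$, and let $K^*\ge R/\alpha$ be the solution of
\begin{equation}\label{eq:law}
K^*\,D(R/K^*\,\|\,\alpha)=\ln d .
\end{equation}
The left side increases from $0$ to $\infty$, so the solution is unique. It tends to infinity with $R+\ln d$.

\begin{lemma}\label{lem:hard}
Fix $\beta$ and $0<\varepsilon<1/2$. Let $K^*$ be large enough, and let $K$ be an integer in $[K^*/2,(1-\varepsilon)K^*]$. Then there is an instance with at most $d$ counting services, each with a scope of size $K$, in which every feasible set has more than $\alpha n$ users.
\end{lemma}

The proof is in Appendix~\ref{app:hard}.

\begin{theorem}\label{thm:law}
In the offline submodular case, for each fixed $\beta>0$ and any number of services,
\[
K_{\rm opt}(R,d,\beta)=(1+o(1))\,K^*\qquad\text{as }R+\ln d\to\infty .
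\]
\end{theorem}

\begin{proof}
In the instance of Lemma~\ref{lem:hard} we have $\OPT(K)\le c(\U)$. By Theorem~\ref{thm:converse} with $O=\U$, the pair $(K,\beta)$ is not achievable. Neither is any pair with smaller $K$. This proves the lower bound.

For the upper bound, let $K=(1+\varepsilon)K^*$ and $x=R/K$. On the interval $I=[0,\alpha/(1+\varepsilon)]$, which contains $x$, the function $D(\cdot\|\alpha)$ is at least some $D_0>0$. By continuity we can fix $\alpha'\in(\alpha/(1+\varepsilon),\alpha)$ with
\[
D(y\|\alpha')\ge\frac{1+\varepsilon/2}{1+\varepsilon}\,D(y\|\alpha)\qquad\text{for all }y\in I .
\]
Put $q=1-\alpha'>q^*(\beta)$, and take $\delta$ from Theorem~\ref{thm:main}(a). These choices depend only on $\beta$ and $\varepsilon$.

Let $V_j(O)\ge K$ for all $j$. For $t\ge0$ and $a\in[0,1]$, Jensen's inequality gives $q+\alpha'e^{-ta}\le(q+\alpha'e^{-t})^a$. By \eqref{eq:clause} and Markov's inequality,
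\[
f_j(O)\le\inf_{t\ge0}e^{tR}(q+\alpha'e^{-t})^K=e^{-KD(x\|\alpha')}.
\]
By \eqref{eq:law}, $KD(x\|\alpha)\ge(1+\varepsilon)\ln d$. Hence
\[
KD(x\|\alpha')\ge\ln d+\frac{\varepsilon}{2(1+\varepsilon)}D_0K .
\]
For large $K^*$ this gives $d\,f_j(O)\le\delta$, so $O$ is $(q,\delta)$-reliable. Thus $\REL(q,\delta)\le\OPT(K)$, and Theorem~\ref{thm:main}(a) applies.
\end{proof}

For $\beta=1$, the optimal frugality ratio tends to $e/(e-1)$ when $\ln d=o(R)$, and to about $3.7$ when $\ln d=R\to\infty$. It is asymptotic to $(\ln d)/R$ when $R=o(\ln d)$. The next result covers small amounts of redundancy.

\begin{corollary}
Consider counting services with $R=1$. Let $K\ge2$ be an integer and $\lambda=d^{1/(K-1)}$. A deterministic truthful, service feasible mechanism pays at most $6\lambda\,\OPT(K)$. No factor below $(\lambda/e-1)/2$ is achievable.
\end{corollary}

\begin{proof}
Take $q=(2d)^{-1/(K-1)}\ge1/(2\lambda)$. Since $dq^K=q/2$, every team that covers each service $K$ times is $(q,q/2)$-reliable. Apply Theorem~\ref{thm:main}(c).

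For the lower bound we may assume $\lambda\ge e$. Take $n=1+\lfloor(K-1)\lambda/e\rfloor\ge K$ users and one service for each $K$-subset. Each user lies in $\binom{n-1}{K-1}\le\lambda^{K-1}=d$ scopes. A feasible set omits at most $K-1$ users. Theorem~\ref{thm:converse} and \eqref{eq:qbounds} give $1/(1+2\beta)\le(K-1)/n\le e/\lambda$.
\end{proof}

The case $K=2$ includes vertex cover auctions, where a factor of order $d$ was known \cite{egg,cegp}.

\subsection{The Cost of Online Arrival}

\begin{theorem}\label{thm:onlinelb}
Let $\zeta\le1/10$, let $\beta$ be finite, and let $K$ be a positive integer. Consider instances with $m$ counting services, $d=1$ and $V_j(\U)\ge K$, under random arrival order. Suppose that on each of them an individually rational online mechanism, with probability at least $1-\zeta$, completes all services and pays at most $\beta\,\OPT(K)$. Then
\[
K\ge\max\{R,\ \log_4(1/(2\zeta)),\ \log_8(m/100)\}.
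\]
This holds even if arriving users reveal their true costs.
\end{theorem}

The proof is in Appendix~\ref{app:online}. It shows that Theorem~\ref{thm:online} is optimal up to a constant factor in $K$.

\section{Conclusions}\label{sec:conclusion}

Under any monotone service constraints, an offline platform can always complete its services truthfully, paying in expectation at most the cost of a team that is sufficiently reliable at a dropout rate above $1/e$. No lower rate suffices. This determines the optimal offline frugality ratio for many submodular services asymptotically. Online we have determined the ratio up to a constant factor.

We have not shown that the exact offline constant is attainable in polynomial time, or that the rate $1/(1+\beta)$ is necessary for deterministic mechanisms. We have also not determined the leading online constant. Our online mechanism rejects its sample, so it lacks the consumer sovereignty sought in \cite{sun,zhao}.

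\appendix

\section{Proof of Lemma~\ref{lem:hard}}\label{app:hard}

If $R>\alpha K$, one counting service on $n=K$ users suffices. Assume $R\le\alpha K$. Then $R/K^*\le(1-\varepsilon)\alpha$. With $D_1=D((1-\varepsilon)\alpha\|\alpha)>0$, equation \eqref{eq:law} gives
\begin{equation}\label{eq:app}
\ln d\ge D_1K,\qquad KD(R/K\|\alpha)\le(1-\varepsilon)\ln d .
\end{equation}
Take $n=\lceil2K^2/\min\{\alpha,1-\alpha\}\rceil$ users. Choose $d$ scopes independently and uniformly among the $K$-subsets.

Fix a set $S$ of $s=\lfloor\alpha n\rfloor$ users, and let $k=\lceil R\rceil-1<R$. Write $(y)_k$ for the falling factorial. A random scope meets $S$ in exactly $k$ users with probability
\[
\pi=\binom Kk\frac{(s)_k\,(n-s)_{K-k}}{(n)_K}.
\]
Each factor of $(s)_k$ is at least $\alpha n-K\ge\alpha n(1-\frac1{2K})$. Likewise each factor of $(n-s)_{K-k}$ is at least $(1-\alpha)n(1-\frac1{2K})$. Hence
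\[
\pi\ge\frac12\binom Kk\alpha^k(1-\alpha)^{K-k}\ge\frac{e^{-KD(k/K\|\alpha)}}{2(K+1)} .
\]
The last step holds because $k$ is a mode of $\mathrm{Bin}(K,k/K)$, and so has probability at least $1/(K+1)$ under that law.

The function $D(\cdot\|\alpha)$ is uniformly continuous, so $KD(k/K\|\alpha)=KD(R/K\|\alpha)+o(K)$. By \eqref{eq:app}, $d\pi\ge e^{\varepsilon D_1K-o(K)}\ge n$ for large $K$. Thus $S$ is feasible with probability at most $(1-\pi)^d\le e^{-n}$. There are at most $2^n$ sets $S$, so for some choice of scopes none is feasible. By monotonicity no smaller set is feasible either. \qed

\section{Proof of Theorem~\ref{thm:onlinelb}}\label{app:online}

For $J\subseteq\{1,\dots,m\}$ we define an instance $I_J$. Each service $j$ has $K$ \emph{costly} users of cost $1$ in its scope. It also has $K$ \emph{spare} users of cost $0$. The spare users lie in its scope if $j\notin J$, and in no scope if $j\in J$. We add $N$ further users of cost $0$ who lie in no scope. The number of users does not depend on $J$.

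In $I_\emptyset$ we have $\OPT(K)=0$, so hiring a costly user is a failure. In $I_J$, success requires hiring a costly user of every service in $J$.

\emph{The bound in $R$.} In $I_{\{1\}}$ the first scope has $K$ users, so $K\ge R$.

\emph{The bound in $\zeta$.} With probability $1/\binom{2K}K\ge4^{-K}$, all costly users of service $1$ arrive before all its spare users. On this event $I_\emptyset$ and $I_{\{1\}}$ look the same until these costly users have been decided. So the mechanism fails on one of the two instances, and $2\zeta\ge4^{-K}$.

\emph{The bound in $m$.} Suppose $m>100\cdot8^K$. Put each service in $J$ independently with probability $\tau=3\cdot2^K/m$. Permute the users' names at random, and generate the order by independent uniform arrival times in $[0,1]$.

The law of what the mechanism sees by time $1/2$ is determined by the number of arrivals of each type. We compare these numbers in $I_\emptyset$ and in the random instance $I_J$.
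\begin{itemize}
\item The numbers of costly users have the same law in both, independently of the rest.
\item Given $J$, the number of users in no scope is $\mathrm{Bin}(N+K|J|,1/2)$, independently of the other numbers. Its total variation distance from $\mathrm{Bin}(N,1/2)$ tends to $0$ as $N\to\infty$.
\item The numbers of spare users in the scopes are independent. Each has law $\nu=\mathrm{Bin}(K,1/2)$ in $I_\emptyset$. In $I_J$ it is $0$ with probability $\tau$ and has law $\nu$ otherwise.
\end{itemize}
The $\chi^2$-divergence of the second product law from the first is
\[
\big(1+\tau^2(2^K-1)\big)^m-1\le e^{9\cdot8^K/m}-1<0.1 .
\]
Total variation distance is at most $\frac12\sqrt{\chi^2}$. So for large $N$ the two views are within distance $0.2$.

In $I_\emptyset$ the mechanism hires a costly user with probability at most $0.1$. In $I_J$ it therefore hires one by time $1/2$ with probability at most $0.3$. But with probability $1-(1-3/m)^m>0.95$, some service in $J$ has all its costly users arrive by time $1/2$. So the mechanism fails on the random instance with probability more than $0.65$, a contradiction. \qed

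\end{document}
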